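\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[2]{\|#1-#2\|_{TV}}
\newcommand{\tester}{\textsc{SketchTest}}

\title{Pan-Private Uniformity Testing by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pan-private algorithm reads a stream and stays differentially private against an observer who sees its output and one snapshot of its memory. Amin, Joseph, and Mao proved that testing uniformity over $[k]$ under pure pan-privacy takes $\Theta(k^{2/3})$ samples. Their upper bound rests on a domain compression lemma, and their lower bound on a long mutual information calculation.

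We give short, self-contained proofs that use neither. The upper bound is one variance computation for the inner product of two noisy sketches. The lower bound is a hybrid argument that follows the square root of the rejection probability. Both proofs recover the full dependence on the distance and privacy parameters, with explicit constants. For $\eps=O(1)$ and distance at most $1/2$, the two bounds match in every term.
\end{abstract}

\section{Introduction}

Models of differential privacy~\cite{DMNS06} differ in how far users must trust whoever collects their data. In the central model the collector may store raw data, and in the local model it never sees any. \emph{Pan-privacy}~\cite{DNPRY10} lies between them: the collector sees each element as it arrives, but what it stores must be safe to expose once.

Amin, Joseph, and Mao~\cite{AJM20} measured the cost of this guarantee for \emph{uniformity testing}, the task of deciding whether a distribution over $[k]$ is uniform or $\alpha$-far from uniform. The central model needs $\Theta(\sqrt k)$ samples and the sequentially interactive local model needs $\Theta(k)$. Their main theorem is that pan-privacy needs $\Theta(k^{2/3})$. To state it in full, let
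\[
N(\eps)=\max\left\{\frac{k^{2/3}}{\alpha^{4/3}\eps^{2/3}},\ \frac{\sqrt k}{\alpha\eps},\ \frac{\sqrt k}{\alpha^2}\right\}.
\]
They give an $\eps$-pan-private tester on $O(N(\eps))$ samples. For $\eps=O(1)$ and $\alpha\le 1/2$ they prove a lower bound of the same form, with $1/(\alpha\eps)$ in place of the middle term \cite[Theorems 2 and 3]{AJM20}. The purpose of this paper is to prove these two bounds more simply.

\subsection{Contributions}

\begin{enumerate}
\item We give a tester on $2\lceil 100N(\eps)\rceil$ samples, for every $\eps>0$ (Section~\ref{sec:upper}). Like the original tester, it hashes the domain. However, we never show that the hashed distribution is far from uniform. Our statistic is unbiased for the squared $\ell_2$ distance on the \emph{original} domain, so hashing is just one more term in its variance.
\item We show that $N(e^\eps-1)/18$ samples are necessary when $\alpha\le1/2$ (Section~\ref{sec:panlower}). A private state predicts the next sample poorly, and one use of Cauchy--Schwarz per sample turns this into the $k^{2/3}$ bound. For $\eps=O(1)$ the result is $\Omega(N(\eps))$, which contains the original lower bound and matches the upper bound.
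\item As a by-product, the same hybrid reproves the $\Omega(k/(\alpha^2\eps^2))$ lower bound of~\cite{AJM20} for sequentially interactive local privacy (Section~\ref{sec:local}). The main theorem does not depend on this part.
\end{enumerate}

The only outside tools are elementary linear algebra, Hoeffding's lemma, and the inequalities of Cauchy--Schwarz, Jensen, and Chebyshev. Figure~\ref{fig:compare} lists what they replace. We do not revisit the separate result of~\cite{AJM20} on multiple intrusions.

\subsection{Related Work}

We begin with later proofs of closely related bounds. Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} carried the approach of~\cite{AJM20} to the shuffle model, and Canonne and Lyu~\cite{CL22} considerably simplified the resulting upper bound. Both papers first obtain $k^{3/4}$ and then reach $k^{2/3}$ through the domain compression lemma~\cite{ACFT19,ACHST20,AJM20}. That lemma says that a random partition into $n$ parts retains an $\Omega(\sqrt{n/k})$ fraction of total variation distance with constant probability. We know of no earlier proof of the pan-private upper bound without it, or of the $k^{2/3}$ lower bound without information theory.

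The components of our tester are known. Hashing to an intermediate number of counters is the idea of~\cite{AJM20}, and adding noise at both ends of the stream follows~\cite{DNPRY10,AJM20}. The signed hash is CountSketch~\cite{CCF02}, whose variance analysis descends from~\cite{AMS99}. Mir et al.~\cite{MMNW11} used sketches for pan-privacy. Kenthapadi et al.~\cite{KKMM13} and Stausholm~\cite{S21} estimated distances from noisy sketches, with variance bounds very like~\eqref{eq:conditional}. Diakonikolas et al.~\cite{DGKR19} tested uniformity by counting collisions between two independent samples. Our observation is that this combination gives the optimal bound directly.

For the lower bound we use Paninski's distributions~\cite{P08}, adjusted to allow odd $k$. The plan of bounding what the state knows about the next sample comes from~\cite{DGKR19,AJM20}, and Lemma~\ref{lem:predict} is a form of the key estimate of~\cite{AJM20}. We prove it by iterating a one-sample inequality from~\cite{DJW13}; similar multi-sample inequalities appear in~\cite{KV18,ASZ18}. Hybrid arguments relating prediction to distinguishing go back to Yao~\cite{Y82}. Changing measure by Cauchy--Schwarz, and accumulating squared one-step errors, are also familiar in cryptography~\cite{DY13,DHT17}.

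Cheu and Ullman~\cite{CU21} gave a hybrid argument for pan-privacy. Applied to Paninski's distributions, their general bound already yields the term $\sqrt k/(\alpha\eps)$, though not $k^{2/3}$, so we do not claim that term as new. Other proofs of the local lower bound appear in~\cite{BB20,ACLST22}.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{27mm}|p{70mm}|p{48mm}|}
\hline
Step & Proof in~\cite{AJM20} & This proof\\ \hline
Upper bound & Poissonization; $\chi^2$ moment bounds of~\cite{ADK15}; domain compression; amplification; three parameter regimes & One variance bound, then Chebyshev\\ \hline
What the state knows & Group privacy and a double count over sample sequences & Fact~\ref{fact:one}, once per sample\\ \hline
The $k^{2/3}$ term & Mutual information chain rule; expansion of binary entropy & Cauchy--Schwarz, once per sample\\ \hline
Remaining terms & Quoted from~\cite{ASZ18} & One paragraph each\\ \hline
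\end{tabular}
\caption{Ingredients of the original proof and of ours.}
\label{fig:compare}
\end{figure}

\section{Preliminaries}

Throughout, $k\ge2$, $0<\alpha\le1$, $\eps>0$, and $\he=e^\eps-1$. We write $U_k$ for the uniform distribution on $[k]$, $\|\cdot\|$ for the Euclidean norm, and $\tv{p}{q}=\frac12\|p-q\|_1$. The distribution $\Lap(b)$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized function of a sequence over $[k]$ is \emph{$\eps$-differentially private} if changing one entry of the sequence multiplies the probability of any event by at most $e^\eps$.
\end{definition}

The next fact converts this statement about inputs into one about input distributions.

\begin{fact}\label{fact:one}
If $f\colon[k]\to[0,1]$ satisfies $\max f\le e^\eps\min f$, then for all distributions $p,q$ on $[k]$,
\[
|\E_p f-\E_q f|\le \he\,\tv{p}{q}\,\E_q f .
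\]
\end{fact}
\begin{proof}
The left side is at most $\tv{p}{q}(\max f-\min f)$, and $\max f-\min f\le\he\min f\le\he\,\E_qf$.
\end{proof}

\subsection{Pan-privacy and Local Privacy}

A \emph{streaming algorithm} starts in a state $M_0$ independent of the data. On reading the element $S_t$, it computes $M_t$ from $M_{t-1}$, $S_t$, and fresh randomness. It computes its output from the last state and fresh randomness.

\begin{definition}[\cite{DNPRY10,AJM20}]
A streaming algorithm is \emph{$\eps$-pan-private} if, for every $t\ge0$, the pair consisting of $M_t$ and the output is an $\eps$-differentially private function of the stream.\footnote{Including $t=0$ loses no generality, since any random initialization can be moved into the first update.}
\end{definition}

\begin{definition}[\cite{DJW13}]
A streaming algorithm is \emph{sequentially interactive $\eps$-locally private} if each update appends to the state a message $R(S_t)$, where $R$ is an $\eps$-differentially private function of one element, selected by $M_{t-1}$. The state $M_0$ holds any public randomness.
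\end{definition}

\section{Uniformity Testing}\label{sec:upper}

\begin{definition}
A \emph{uniformity tester} receives i.i.d.\ samples from a distribution $p$ on $[k]$. It must reject with probability at most $1/3$ if $p=U_k$, and with probability at least $2/3$ if $\tv{p}{U_k}\ge\alpha$.
\end{definition}

Our tester assigns each element of $[k]$ a random signed basis vector of $\mathbb R^n$. It adds up these vectors over each half of the stream, centers and perturbs the two sums, and takes their inner product.

\begin{algorithm}[ht]
\caption{\tester}
\begin{algorithmic}
\Require parameters $k,\alpha,\eps$ and a stream $S_1,\dots,S_{2m}$
\State $n\gets100+\lfloor\eps^2m/16\rfloor$
\State Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm e_1,\dots,\pm e_n\}$
\State Set both $H$ and $H'$ to $-\frac mk\sum_{i}v_i$
\State Add independent $\Lap(2/\eps)$ noise to every coordinate of $H$ and $H'$ \Comment{initial noise}
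\For{$t=1,\dots,2m$}
  \State Add $v_{S_t}$ to $H$ if $t\le m$, and to $H'$ otherwise
\EndFor
\State Add independent $\Lap(2/\eps)$ noise to every coordinate of $H$ and $H'$ \Comment{final noise}
\State Reject if and only if $T=\ip{H}{H'}$ exceeds $2\alpha^2m^2/k$
\end{algorithmic}
\end{algorithm}

The state consists of $t$, the vectors $v_i$, and $(H,H')$. The final noise is part of the output step. The following lemma separates the error due to sampling from the error due to hashing and noise.

\begin{lemma}\label{lem:variance}
Let $D=m^2\|p-U_k\|^2$, $\rho=m\|p\|=\sqrt{m^2/k+D}$, and $\sigma=4/\eps$. Then
\[
\E T=D\qquad\text{and}\qquad \Var T\le\rho^2+2\rho D+\frac2n\,(D+m+n\sigma^2)^2 .
\]
\end{lemma}
\begin{proof}
Let $X,Y\in\mathbb R^k$ be the histograms of the two halves, with $m/k$ subtracted from each entry. At the end, $H=\sum_iX_iv_i+L$ and $H'=\sum_iY_iv_i+L'$, where the total noises $L,L'$ have covariance $\sigma^2I$. Hence
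\[
T=\ip XY+\sum_{i<j}(X_iY_j+X_jY_i)\ip{v_i}{v_j}+\sum_iX_i\ip{v_i}{L'}+\sum_iY_i\ip{v_i}{L}+\ip{L}{L'}.
\]
Condition on $X$ and $Y$. The vectors $v_1,\dots,v_k,L,L'$ are independent with mean zero, so the inner products of different pairs of them are uncorrelated with mean zero. The variances of $\ip{v_i}{v_j}$, $\ip{v_i}{L}$, and $\ip{L}{L'}$ are $1/n$, $\sigma^2$, and $n\sigma^4$. Using $(a+b)^2\le2a^2+2b^2$, we get $\E[T\mid X,Y]=\ip XY$ and
\begin{equation}\label{eq:conditional}
\begin{aligned}
\Var[T\mid X,Y]&\le\tfrac2n\|X\|^2\|Y\|^2+\sigma^2(\|X\|^2+\|Y\|^2)+n\sigma^4\\
&\le\tfrac2n(\|X\|^2+n\sigma^2)(\|Y\|^2+n\sigma^2).
\end{aligned}
\end{equation}
Now $X$ and $Y$ are independent, each with mean $d=m(p-U_k)$ and covariance $\Sigma=m(\diag p-pp^\top)$. Since $0\preceq\Sigma\preceq m\diag p$, we have $\tr\Sigma\le m$ and $\tr\Sigma^2\le\rho^2$. In particular, every eigenvalue of $\Sigma$ is at most $\rho$. Therefore
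\[
\E\ip XY=D,\qquad \Var\ip XY=\tr\Sigma^2+2d^\top\Sigma d\le\rho^2+2\rho D,\qquad \E\|X\|^2\le D+m.
\]
Adding $\Var\ip XY$ to the expectation of~\eqref{eq:conditional} proves the lemma.
\end{proof}

Our choice of $n$ balances $m$ against $n\sigma^2$. The errors that remain have orders $\sqrt m/\eps$, $1/\eps^2$, and $m/\sqrt k$. Comparing them with the signal $\alpha^2m^2/k$ gives the three terms of $N(\eps)$.

\begin{theorem}\label{thm:upper}
If $m\ge100N(\eps)$, then \tester{} is an $\eps$-pan-private uniformity tester on $2m$ samples.
\end{theorem}
\begin{proof}
\underline{Privacy}: Fix the vectors $v_i$, which do not depend on the data, and a time $t$. Changing the element in position $t^*$ translates $(H,H')$, from time $t^*$ on, by a fixed vector $w$ with $\|w\|_1\le2$. If $t\ge t^*$, subtract $w$ from the initial noise. If $t<t^*$, subtract it from the final noise. In both cases $M_t$ and the output are the same as before the change, and the density of the noise changes by a factor of at most $e^{\eps\|w\|_1/2}\le e^\eps$.

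\underline{Sample complexity}: Let $\Delta=\max\{D,4\alpha^2m^2/k\}$. If $p=U_k$, then $D=0$. If $\tv{p}{U_k}\ge\alpha$, then $D\ge4\alpha^2m^2/k$ by Cauchy--Schwarz. In either case an error requires $|T-D|\ge\Delta/2$, so by Chebyshev's inequality it suffices to show $\Var T\le\Delta^2/12$.

The three terms in $m\ge100N(\eps)$ give, in order,
\[
\sigma\sqrt m\le\Delta/1000,\qquad \sigma^2\le\Delta/2500,\qquad 100\le m/\sqrt k\le\Delta/400 .
\]
The last of these implies $\sqrt\Delta\le\Delta/200$, so $\rho\le m/\sqrt k+\sqrt\Delta\le\Delta/100$. Also, since $\max\{100,m/\sigma^2\}\le n\le100+m/\sigma^2$,
\[
\frac{D+m+n\sigma^2}{\sqrt n}\le\frac{\Delta}{10}+2\sigma\sqrt m+10\sigma^2\le0.11\,\Delta .
\]
Lemma~\ref{lem:variance} now gives $\Var T\le(0.01^2+0.02+2\cdot0.11^2)\Delta^2<\Delta^2/12$.
\end{proof}

\section{Lower Bounds}

Both lower bounds use the following random instance. Split $[k]$ into blocks of size two, with one block of size three if $k$ is odd. A \emph{marking} $z$ selects an element $z_G$ of each block $G$. To sample from $p_z$, draw a uniform element and, with probability $2\alpha\le1$, replace it by the mark of its block. Thus
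\begin{equation}\label{eq:family}
kp_z(x)=1+2\alpha\big(|G|\,\one[z_G=x]-1\big)\qquad(x\in G).
\end{equation}
At least $k/2$ elements are unmarked and each loses mass $2\alpha/k$, so $\tv{p_z}{U_k}\ge\alpha$. If $z$ and $z'$ agree outside one block, then $\tv{p_z}{p_{z'}}\le6\alpha/k$.

Draw a uniformly random marking $Z$ and run the tester on samples $S_1,\dots,S_m$ that are i.i.d.\ from $p_Z$ given $Z$. Let $q_t$ be the conditional distribution of $S_t$ given $M_{t-1}$; this is the state's prediction of the next sample. Given $Z$, that sample is independent of $M_{t-1}$, so~\eqref{eq:family} yields
\begin{equation}\label{eq:prediction}
kq_t(x)-1=2\alpha(\ell_t(x)-1),\qquad\text{where }\ \ell_t(x)=|G|\,\P[Z_G=x\mid M_{t-1}]\quad(x\in G).
\end{equation}
By Bayes' rule, $\ell_t(x)$ is the density of the law of $M_{t-1}$ given $Z_G=x$ with respect to its unconditional law.

We measure the tester's progress by a hybrid. Let $A_t$, a function of $M_t$, be the probability that the tester would reject if it continued from $M_t$ on \emph{uniform} samples. Correctness of the tester gives
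\begin{equation}\label{eq:ends}
\E A_0\le1/3\qquad\text{and}\qquad\E A_m\ge2/3 .
\end{equation}

\subsection{Pan-private Lower Bound}\label{sec:panlower}

A prediction that deviates from uniform by a relative amount $\beta$ can raise the mean of $A_t$ by order $\beta$. The point of the proof is that it can raise the mean of $\sqrt{A_t}$ only by order $\beta^2$.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/2$. Every $\eps$-pan-private uniformity tester on $m$ samples has $m\ge N(\he)/18$. In particular, for $\eps=O(1)$,
\[
m=\Omega\left(\frac{k^{2/3}}{\alpha^{4/3}\eps^{2/3}}+\frac{\sqrt k}{\alpha\eps}+\frac{\sqrt k}{\alpha^2}\right).
\]
\end{theorem}
\begin{proof}
We first show that a private state predicts poorly.

\begin{lemma}\label{lem:predict}
Let $\beta=24\alpha^2\he m/k$. Almost surely, $|kq_t(x)-1|\le\beta$ for all $t\in[m]$ and $x\in[k]$.
\end{lemma}
\begin{proof}
Put $\eta=6\alpha\he m/k$. Fix a set $E$ of states and markings $z,z'$ that agree outside the block $G$ containing $x$. Switch the first $t-1$ samples from $p_{z'}$ to $p_z$, one at a time. By privacy, the probability that $M_{t-1}\in E$, as a function of the value of the sample being switched, satisfies the hypothesis of Fact~\ref{fact:one}. Each switch therefore multiplies this probability by at most $1+6\alpha\he/k$, and
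\[
\P[M_{t-1}\in E\mid Z=z]\le e^\eta\,\P[M_{t-1}\in E\mid Z=z'].
\]
Averaging over $z$ with $z'_G=x$ held fixed gives $\P[M_{t-1}\in E]\le e^\eta\,\P[M_{t-1}\in E\mid Z_G=x]$. As $E$ is arbitrary, $\ell_t(x)\ge e^{-\eta}\ge1-\eta$ almost surely. The two or three numbers $\ell_t(x)-1$ in a block sum to zero, so each lies in $[-\eta,2\eta]$. Now apply~\eqref{eq:prediction}.
\end{proof}

Let $h_t(x)$ be the probability of rejection when the tester continues from $M_{t-1}$ on the element $x$ followed by uniform samples. Then
\[
\E[A_t\mid M_{t-1},S_t]=h_t(S_t)\qquad\text{and}\qquad A_{t-1}=\frac1k\sum_xh_t(x).
\]
We take the three terms of $N(\he)$ in order.

\medskip
\underline{First term}: Lemma~\ref{lem:predict} gives $k\sum_xq_t(x)^2=1+\frac1k\sum_x(kq_t(x)-1)^2\le e^{\beta^2}$. By Jensen and Cauchy--Schwarz,
\[
\E\big[\sqrt{A_t}\mid M_{t-1}\big]\le\sum_xq_t(x)\sqrt{h_t(x)}\le\Big(k\sum_xq_t(x)^2\Big)^{1/2}\sqrt{A_{t-1}}\le e^{\beta^2/2}\sqrt{A_{t-1}} .
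\]
Iterating and using~\eqref{eq:ends},
\[
2/3\le\E\sqrt{A_m}\le e^{m\beta^2/2}\,\E\sqrt{A_0}\le e^{m\beta^2/2}/\sqrt3 .
\]
So $576\alpha^4\he^2m^3/k^2=m\beta^2\ge\ln(4/3)>1/4$, and $m\ge k^{2/3}/(14\alpha^{4/3}\he^{2/3})$.

\medskip
\underline{Second term}: Apply pan-privacy at time $t-1$ to two streams that differ only in having $x$ or $x'$ in position $t$. Take the event that $M_{t-1}\in E$ and the tester rejects. Averaging over $S_1,\dots,S_{t-1}$ and over uniform later samples gives
\[
\E\big[\one[M_{t-1}\in E]\,h_t(x)\big]\le e^\eps\,\E\big[\one[M_{t-1}\in E]\,h_t(x')\big]
\]
for every $E$. Hence $h_t$ almost surely satisfies the hypothesis of Fact~\ref{fact:one}, and
\[
\E[A_t\mid M_{t-1}]-A_{t-1}=\E_{q_t}h_t-\E_{U_k}h_t\le\he\,\tv{q_t}{U_k}\le\he\beta/2 .
\]
Taking expectations and summing over $t$ gives $1/3\le12\alpha^2\he^2m^2/k$, so $m\ge\sqrt k/(6\alpha\he)$.

\medskip
\underline{Third term}: This is Paninski's non-private bound~\cite{P08}, and we include the standard proof. The likelihood ratio of our stream to a uniform stream is $\Lambda(s)=\E_Z\prod_tkp_Z(s_t)$. By Cauchy--Schwarz, correctness requires $2/3\le(\E_{U_k^m}\Lambda^2)^{1/2}/\sqrt3$. With $Z'$ an independent copy of $Z$, equation~\eqref{eq:family} gives
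\[
\E_{U_k^m}\Lambda^2=\E\big(k\ip{p_Z}{p_{Z'}}\big)^m=\E\Big(1+\frac{4\alpha^2}{k}\sum_G\xi_G\Big)^m,\qquad \xi_G=|G|^2\,\one[Z_G=Z'_G]-|G| .
\]
There are at most $k/2$ variables $\xi_G$. They are independent with mean zero, and each lies in an interval of length at most $9$. Hoeffding's lemma therefore gives $\E e^{\lambda\xi_G}\le e^{81\lambda^2/8}$. Using $1+y\le e^y$ and $\lambda=4\alpha^2m/k$, we obtain $4/3\le e^{81\alpha^4m^2/k}$, so $m\ge\sqrt k/(18\alpha^2)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} complete the proof of the main theorem: for $\eps=O(1)$ and $\alpha\le1/2$, the sample complexity of $\eps$-pan-private uniformity testing is $\Theta(N(\eps))$.

\subsection{Locally Private Lower Bound}\label{sec:local}

A local protocol sees only messages, so we can apply Cauchy--Schwarz to the message instead of the sample.

\begin{theorem}
Let $\alpha\le1/2$. Every sequentially interactive $\eps$-locally private uniformity tester on $m$ samples has $m>k/(36\alpha^2\he^2)$.
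\end{theorem}
\begin{proof}
Suppose that $m\le k/(36\alpha^2\he^2)$. For laws $P,Q$ write $J(P,Q)=\E_Q(dP/dQ)^2$. This quantity is jointly convex, because $a^2/b$ is. If $R$ is an $\eps$-differentially private function of one element, Fact~\ref{fact:one} shows that the density of $R(p)$ with respect to $R(q)$ is within $\he\tv{p}{q}$ of $1$. Thus
\begin{equation}\label{eq:message}
J(R(p),R(q))\le1+\he^2\tv{p}{q}^2 .
\end{equation}
Let $z,z'$ agree outside the block $G$ containing $x$. Applying~\eqref{eq:message} to each message, conditionally on the preceding state, shows that the laws of $M_{t-1}$ given $Z=z$ and given $Z=z'$ have
\[
J\le(1+36\alpha^2\he^2/k^2)^m\le e^{1/k}\le1+2/k .
\]
Average over $z'$ with $z_G=x$ held fixed. Convexity gives $\E\,\ell_t(x)^2\le1+2/k$, that is, $\E(\ell_t(x)-1)^2\le2/k$. By~\eqref{eq:prediction} and Jensen, $\E\tv{q_t}{U_k}^2\le2\alpha^2/k$.

Given $M_{t-1}$, the next message has law $R(q_t)$, while $A_{t-1}$ is the mean of $A_t$ when that message has law $R(U_k)$. Cauchy--Schwarz and~\eqref{eq:message} give
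\[
\E\big[\sqrt{A_t}\mid M_{t-1}\big]\le\sqrt{\big(1+\he^2\tv{q_t}{U_k}^2\big)A_{t-1}}\le\sqrt{A_{t-1}}+\tfrac12\he^2\tv{q_t}{U_k}^2 .
\]
Taking expectations, summing, and using~\eqref{eq:ends}, we get $2/3\le1/\sqrt3+m\alpha^2\he^2/k\le1/\sqrt3+1/36$, which is false.
\end{proof}

\end{document}
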